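# Beyond Decision Trees: The Exact Worst-Case Price of Precomputing Questions under Independent Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—An interactive search system identifies one of $n$ items by asking which tags it has. Suppose that every answer, even to a repeated question, is wrong independently with a fixed, known probability $p\in(0,1/2)$. Yang and Tang asked whether the questions can be precomputed so that each round takes constant time. A decision tree may need exponential size, so we allow merges and cycles and call the result a *flowchart*. We show that polynomial-size flowcharts have a sharp worst-case price, $\kappa=(1-p)/(1-2p)$. For fixed $\epsilon>0$ and every tag matrix, every questioner with error at most $\delta\le1/3$ can be replaced by a flowchart of size $\mathrm{poly}(n,\log(1/\delta))$ with the same error bound and at most $\kappa+\epsilon$ times the expected number of questions on each item. Conversely, for fixed $\delta$, there are matrices with at most $n$ tags on which coming within a factor $\kappa-\epsilon$ of the optimum requires size $n^{(\log n)^{1-o(1)}}$. We also compile any fixed-budget questioner efficiently into $n^{1+\epsilon}$ nodes, up to logarithmic factors, losing a constant factor in questions and an arbitrarily small constant in success probability.**

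## I. Introduction

A user who cannot describe an item can often still answer questions about it. Yang and Tang [20] built a search system on this idea. It keeps a weight for every item, searches for informative tags, and discounts the items that disagree with each answer. All of this happens while the user waits, which limits how far the system can look ahead. Their paper closes by asking whether the questions could instead be stored in a decision tree, making each round take $O(1)$ time.

If the user never errs, a tree with $n$ leaves suffices. Mistakes raise three challenges.

**Size.** Every answer can go either way, whatever the target is. A tree must follow all of these histories and can need $2^{\Omega(n)}$ nodes.

**Number of questions.** Repeating each question until its answer is nearly certain keeps the structure small, but multiplies the user's effort by a logarithmic factor.

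**Generality.** A good questioner may use its whole history. To compete with the best one on every tag matrix, we must compress a strategy whose form we do not know.

We study *flowcharts*, which are precomputed graphs with one tag at each node and one edge for each answer. Answers are wrong independently with a fixed, known probability $p$, and we count questions in expectation. Let
$$\kappa=\frac{1-p}{1-2p}.$$
We make three contributions.

First, for every fixed $\epsilon>0$, every questioner with error at most $\delta\le 1/3$ has a flowchart of size polynomial in $n$ and $\log(1/\delta)$ that keeps this error bound and asks at most $\kappa+\epsilon$ times as many questions (Theorem 1). At $p=0.1$, the largest noise level tested in [20], $\kappa=1.125$.

Second, the factor $\kappa$ is optimal. For fixed $\delta$, we construct matrices with at most $n$ tags on which the factor $\kappa-\epsilon$ requires $n^{(\log n)^{1-o(1)}}$ nodes (Theorem 2). In terms of the memory of a session, $O(\log n)$ bits always suffice above $\kappa$, and nearly $\log^2 n$ bits can be necessary below it.

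Third, a questioner with a fixed budget, such as the ranking algorithm of [20], can be compiled in randomized polynomial time into a flowchart of almost linear size. This costs a larger constant factor and a small loss in success probability (Theorem 3).

Section II discusses earlier work and Section III defines the problem. Section IV gives the algorithm, Section V states the guarantees, and Section VI concludes. The theorems are proved in the Appendix.

## II. Related Work

**Noisy Search.** Our problem is a case of Chernoff's sequential design of experiments [4]. Methods for general families of questions [15], [17], [20] update a weight for each item as the answers arrive. For binary search, Feige et al. [5] obtain the optimal order of questions by a random walk on a search tree. Their walk relies on checking a node with two comparisons, which general tags do not allow. A general noiseless tree of cost $D$ can be protected by repetition, at cost $O(D\log D\log\log D)$ even for unknown $p$ [10], [12]. We know of no earlier polynomial-size representation that is within a constant factor of the best noisy questioner on every matrix.

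**Learning with Limited Memory.** Finite-state hypothesis testing goes back to Hellman and Cover [8]; see the survey [1]. Raz [18] showed that learning one of $n$ parities from random examples needs $\Omega(\log^2n)$ bits or $n^{\Omega(1)}$ examples, and Garg et al. [6] strengthened this for noisy labels. These learners cannot choose their questions, whereas our lower bound allows both choice and repetition. Hopkins et al. [9] give bounded-memory active learners in a different model with enriched queries, and name noise as an open direction.

**Related Techniques.** Our simulation uses Wald's sequential test [19], with unequal thresholds as in [7]. It also uses Blackwell's garbling of experiments [2], weighted majority [14], and Newman's sampling of seeds [16]. Guessing each answer and paying extra only for wrong guesses is an idea from quantum query algorithms [11], [13]. Our lower bound divides time into windows, following Borodin and Cook [3].

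## III. Problem

Fix $p\in(0,1/2)$ and put $\gamma=p/(1-p)$, so that $\kappa=1/(1-\gamma)$. Hidden constants may depend on $p$.

*Definition 1:* **Tag Matrix.** A tag matrix is a matrix $X\in\{0,1\}^{n\times m}$ with $n\ge2$ distinct rows. If the target is item $i$, asking tag $q$ returns $x_{iq}$ with probability $1-p$ and $1-x_{iq}$ otherwise. Errors are independent, also when a tag is repeated.

*Definition 2:* **Questioner.** A questioner $Q$ is any randomized adaptive procedure that asks tags and then names an item. We write $T_i(Q)$ for its expected number of questions on target $i$. It is *$\delta$-correct* if it names every target with probability at least $1-\delta$. Let $\mathrm{OPT}_\delta(X)$ be the infimum of $\max_iT_i(Q)$ over $\delta$-correct questioners.

*Definition 3:* **Flowchart.** A flowchart is a questioner given by a finite directed graph, possibly with cycles. Each node holds either an output, or a tag and one outgoing edge for each answer. The start node is drawn from a fixed distribution. The *size* is the number of nodes.

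**Problem.** A round of a flowchart is a single table lookup. We seek the smallest factor by which flowcharts of polynomial size can approximate $\mathrm{OPT}_\delta(X)$ on all matrices.

## IV. Approach

### A. Two Baselines

**Decision trees.** Let $X$ be the identity matrix, and consider a $1/3$-correct tree with $S$ nodes. Each node at depth $t$ is reached with probability at most $(1-p)^t$. Now fix the errors and run the tree for at most $t-1$ questions on the all-zero row. Every target whose tag was not asked gives the same run, so at most $t$ targets are identified that quickly. Averaging over targets gives $2/3\le t/n+S(1-p)^t$. Taking $t=\lfloor n/3\rfloor$ shows that $S=2^{\Omega(n)}$.

**Repetition.** Take a noiseless tree with $n$ leaves, and replace each question by the majority of $O(\ln(n/\delta'))$ repetitions. This flowchart is $\delta'$-correct, asks at most $K=O(n\ln(n/\delta'))$ questions, and has size $O(K^2)$. We will use it as a fallback.

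### B. Testing a Guess

Much of a long history records only noise. We therefore replace the user's noise by noise drawn in advance.

Let $g\in\{0,1\}$ be a guess for the target's value on tag $q$, and let $A,B\ge1$ be integers. The *$(A,B)$-test* asks $q$ repeatedly. A counter starts at $0$, rises by one when the answer is $g$, and falls by one otherwise. The test ends with a *pass* at $A$ or an *alarm* at $-B$.

Let $a$ be the probability of an alarm when $g$ is right, and $a'$ the probability of a pass when $g$ is wrong. A counter path ending at $s$ is $\gamma^s$ times as likely under a wrong guess as under a right one. Hence
$$a'=\gamma^A(1-a),\qquad a=\gamma^B(1-a').\tag{1}$$
Put $\Delta=1-a-a'=(1-a)(1-\gamma^A)$ and
$$\rho_+=\frac{p(1-a)-(1-p)a'}{\Delta},\quad \rho_-=\frac{p(1-a')-(1-p)a}{\Delta},\quad \rho=\frac{1-2p}{\Delta}.\tag{2}$$
These numbers sum to one, and they are nonnegative by (1).

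### C. Seeded Simulation

Algorithm 1 runs $Q$ on simulated answers. A *round* is one question of $Q$. Its *age* $j$ counts the rounds since the last alarm, including the current one. The *seed* consists of the coins of $Q$ and one independent uniform number per round. Let
$$B_j=A+\lceil 4\ln j/\ln(1/\gamma)\rceil,\qquad\text{so that}\quad\gamma^{B_j}\le\gamma^Aj^{-4}.$$

**Algorithm 1** Seeded simulation.

**Input:** a questioner $Q$, a seed, and integers $A\ge1$, $J\ge0$.

Set $w_i=1$ for all items and $j=1$. Whenever $Q$ asks a tag $q$:

1. If $j\le J$, ask $q$ once and give $Q$ this *raw* answer.
2. Otherwise let $g$ be the $w$-weighted majority value of column $q$, with ties going to $0$. Compute (2) with $B=B_j$, and let the seed choose an action:
   - with probability $\rho_+$, give $Q$ the answer $g$ without asking;
   - with probability $\rho_-$, give $Q$ the answer $1-g$ without asking;
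   - with probability $\rho$, run the $(A,B_j)$-test, and give $Q$ the answer $g$ after a pass and $1-g$ after an alarm.
3. After an alarm, halve $w_i$ for all items with $x_{iq}=g$ and set $j=1$. Otherwise increase $j$ by one.

**Output:** the output of $Q$.

The *record* lists the outcome of each round: a raw answer, a pass, an alarm, or a blank if nothing was asked. For a fixed seed, the record determines the state of the simulation, including that of $Q$. Our flowcharts store only the seed, the record, and the current counter.

## V. Theoretical Analysis

**The Behavior of One Round.** Condition on the past and consider a round of age $j>J$. If $g$ is right, $Q$ receives $g$ with probability $\rho_++\rho(1-a)=1-p$. If $g$ is wrong, it receives $g$ with probability $\rho_++\rho a'=p$.

The counter has drift $\pm(1-2p)$. By Wald's identity, the expected length of a test is at most
$$\frac{A(1-a)}{1-2p}\ \text{ if $g$ is right},\qquad \frac{B_j(1-a')}{1-2p}\ \text{ if $g$ is wrong}.\tag{3}$$
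Multiplying by $\rho$ proves the following.

*Lemma 1:* With a random seed, the simulated run of $Q$ has exactly the distribution of a real run, for every target. Given the past, a round of age $j>J$ asks in expectation at most
$$\frac{A}{1-\gamma^A}+\frac{B_j}{1-2p}\Pr[\text{alarm in this round}]$$
questions. For $A=1$, the first term equals $\kappa$.

**The Number of Records.** Fix a seed and cut the simulation off after $T$ rounds. A record is *complete* if $Q$ has stopped or the cutoff has been reached. Let $P_i(\omega)$ be the probability of the complete record $\omega$ under target $i$. The next lemma shows that $P_i$ is concentrated on few records, however large $T$ is.

*Lemma 2:* The following hold for every $Q$, seed, cutoff and target $i$.

(a) There are $b>0$ and $J_0\ge2$, depending only on $p$, such that $\sum_\omega P_i(\omega)^{1-1/J}\le4n^b$ whenever $A=1$ and $J\ge J_0$.

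(b) If $J=0$, $0<\beta\le1$ and $6\gamma^{A/2}\le1-(3/4)^\beta$, then $\sum_\omega P_i(\omega)^{1/2}\le2n^\beta$.

**The Price of Precomputation.** We can now state the main results.

*Theorem 1:* For every $\epsilon>0$ there is $C=C(p,\epsilon)$ with the following property. For every tag matrix, every $\delta\in(0,1/3]$ and every $\delta$-correct questioner $Q$, there is a $\delta$-correct flowchart $F$ of size at most $(n\ln(1/\delta))^C$ such that
$$T_i(F)\le(\kappa+\epsilon)\,T_i(Q)\quad\text{for every item }i.$$

The size does not depend on $m$. Since the guarantee holds item by item, it also holds on average under every popularity distribution.

*Theorem 2:* For every $\epsilon>0$ and $\delta\in(0,1/3]$ there are $c_0>0$ and tag matrices with arbitrarily large $n$ and $m\le n$ on which every $\delta$-correct flowchart $F$ with
$$\max_iT_i(F)\le(\kappa-\epsilon)\,\mathrm{OPT}_\delta(X)$$
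has size at least $\exp\big(c_0\ln^2n/(\ln\ln n)^{12}\big)$.

Here is the intuition for the constant. Suppose that the target has very few of $N$ given tags. Asking each once produces about $(1-p)N$ tags with one net "no", and an unrestricted questioner remembers which ones they are. A small flowchart cannot remember this set, so it must essentially choose the set beforehand. It then gains only $1-2p$ net "no" answers per question, and needs $\kappa N$ questions to obtain an equally good set.

**Ranking with Almost Linear Size.** Theorem 1 is an existence statement, and its exponent may be large. The next result is constructive. It allows arbitrary outputs, with any given set of successful outputs for each target. For example, success may mean that the target appears in a top-$L$ list.

*Theorem 3:* Let $Q$ ask at most $T$ questions, and let $\epsilon,\eta\in(0,1/2]$. A randomized algorithm builds a flowchart of size
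$$O\big(n^{1+\epsilon}\,\eta^{-4}\ln n\,\ln(T/\epsilon)\big)$$
that asks $O(T\ln(1/\epsilon))$ questions in expectation on every target. With probability at least $1-1/n$, its success probability on every target is at least that of $Q$ minus $2\eta$. The algorithm uses $\mathrm{poly}(n,T,1/\epsilon,1/\eta)$ arithmetic operations and runs of $Q$.

## VI. Conclusion and Future Work

Under independent noise of known rate, the questions of an interactive search system can be stored in polynomial space, and the worst-case price of doing so is exactly $(1-p)/(1-2p)$. Our constructions compile a given questioner and do not address how to find an optimal one.

Two questions remain. The first is the true size needed below $\kappa$, where our lower bound is quasi-polynomial. The second concerns the matrices. Those in Theorem 2 are specially built, and the price on natural tag matrices may be smaller.

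## VII. Appendix

### A. Lemma 2

*Proof:* Let $\Phi=\|w\|_1/w_i$. Then $\Phi\ge1$ always, and $\Phi=n$ at the start. Call an alarm *true* if the guess was wrong and *false* otherwise. Every alarm removes at least a quarter of the total weight, and only a false alarm halves $w_i$. So a true alarm multiplies $\Phi$ by at most $3/4$, and a false alarm by at most $3/2$.

Cut the record into *segments*, each ending with an alarm or with the end of the record. Fix the earlier segments and the raw answers of the current one. As long as tests pass, the rest of the segment is determined. It is therefore a fixed list of tests, each with a right or a wrong guess. By (1), its possible endings are as follows.

- For each age $j>J$, there is at most one ending by a false alarm. Its conditional probability is at most $\gamma^Aj^{-4}$.
- For each $h\ge0$, there is at most one other ending that follows exactly $h$ passes of wrong guesses. Its conditional probability is at most $\gamma^{Ah}$. These endings are true alarms, except for one in which all tests pass and the record ends.

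Both parts use induction on the number of rounds left before the cutoff. We bound the relevant sum over all continuations from the start of a segment. For a record that is already complete, the sum is $1$.

(a) Choose $b$ with $(3/4)^b/(1-\sqrt\gamma)\le1/8$, and let $J_0=8(3/2)^b$. We claim the bound $4\Phi^b$. A segment has at most $2^J$ strings of raw answers. By concavity, the $(1-1/J)$-th powers of their probabilities sum to at most $2$. Since $1-1/J\ge1/2$, the whole sum is at most
$$2\Big[1+4\Phi^b\Big((3/4)^b\sum_{h\ge0}\gamma^{h/2}+(3/2)^b\sum_{j>J}j^{-2}\Big)\Big]\le2(1+\Phi^b)\le4\Phi^b.$$

(b) We claim the bound $2\Phi^\beta$. As $1\le2(3\Phi/4)^\beta$, the end of the record can be counted like a true alarm. The ending with $h=0$ then contributes at most $2\Phi^\beta(3/4)^\beta$. The square roots of the probabilities of all other endings sum to at most
$$\sum_{h\ge1}\gamma^{Ah/2}+\gamma^{A/2}\sum_{j\ge1}j^{-2}\le4\gamma^{A/2}.$$
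The whole sum is thus at most $2\Phi^\beta\big((3/4)^\beta+6\gamma^{A/2}\big)\le2\Phi^\beta$. ■

### B. Theorem 1

*Proof:* We may assume $\epsilon\le1$. If $Q$ stops without asking with probability $\alpha$, then its error on some item is at least $\alpha/2$. Hence $\alpha\le2/3$, and $T_i(Q)\ge1/3$ for all $i$.

**Parameters.** Let $\nu=n\ln(1/\delta)>2$ and $\eta=\nu^{-C_1}$. Take the fallback of Section IV-A with error $\eta\delta$. It asks at most $K=O(C_1\nu^2)$ questions, so we can choose $C_1=C_1(p,\epsilon)$ with $\eta K\le\epsilon/18$. Let $A=1$. Choose a constant $J\ge J_0$ with $B_j/(1-2p)\le\epsilon j/3$ for all $j>J$, and put
$$T=\lceil3K/\epsilon\rceil,\qquad\theta=\big(\eta/(4n^b)\big)^J.$$

**One seed.** Call a complete record *likely* if $P_i(\omega)\ge\theta$ for some $i$. There are at most $n/\theta$ likely records. By Lemma 2(a), under any target the other records have total probability at most $\theta^{1/J}\cdot4n^b=\eta$.

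The flowchart for this seed follows Algorithm 1 while the record is a prefix of a likely record. It enters the fallback when this fails, or when $Q$ asks more than $T$ questions. Each prefix needs at most $B_T$ nodes, one for each counter value, and blank rounds are contracted. The size is at most $(T+1)B_Tn/\theta+O(K^2)=\nu^{O(1)}$, with an exponent depending only on $p$ and $\epsilon$.

**A random seed.** With probability $\eta$, start directly in the fallback. Otherwise draw a seed and use its flowchart. An error requires a failure of the simulated $Q$ or of the fallback. By Lemma 1, it has probability at most $(1-\eta)\delta+\eta\delta=\delta$.

The ages at which alarms occur sum to at most the number of rounds, and a raw round costs $1\le\kappa$. By Lemma 1 and the choice of $J$, the simulation asks at most $(\kappa+\epsilon/3)T_i(Q)$ questions in expectation. By Markov's inequality, the fallback adds at most
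$$K\Big(\frac{T_i(Q)}{T}+2\eta\Big)\le\frac\epsilon3T_i(Q)+\frac\epsilon9\le\frac{2\epsilon}3T_i(Q).$$

**Few seeds.** We have obtained the required costs and errors from a mixture of finitely many flowcharts of size $\nu^{O(1)}$. Each has a vector in $\mathbb R^{2n}$ that lists its cost and error on every item. By Carathéodory's theorem, a mixture of at most $2n+1$ of them has the same mean vector. Their disjoint union, with the corresponding start distribution, is $F$. ■

### C. Theorem 2

*Proof:* Let $d$ be a prime. Asymptotic notation refers to $d\to\infty$ with $p,\epsilon,\delta$ fixed. Put
$$\ell=\lceil\ln d\rceil,\quad N=d^2,\quad\tau=\ell^5/d,\quad R=d\ell,\quad M=\lfloor d/\ell^3\rfloor,\quad H=\lceil6\kappa N/M\rceil.$$
Note that $H=\Theta(d\ell^3)$ and $\tau N=d\ell^5$.

**The matrix.** Identify $[N]$ with the plane $\mathbb F_d^2$, and fix distinct lines $U_1,\dots,U_R$. A pattern $y\in\{0,1\}^N$ is *regular* if it has at most $2\tau N$ ones in total and at most $(1+1/\ell)\tau d$ ones on each $U_r$. By the Chernoff bound, a pattern with independent Bernoulli($\tau$) entries is regular with probability $1-o(1)$.

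A *key* on line $r$ is a pair $(r,Z)$ with $Z\subseteq U_r$ and $|Z|\ge(1-p-1/\ell)d$. It *fits* $y$ if
$$\sum_{j\in Z}y_j\le(p+1/\ell)\tau d.$$
The set $\mathcal K$ of keys has size at most $R2^d$.

We need a list $\mathcal F$ of functions $f:\mathcal K\to[M]$ with the following property.

> (P) Any $H$ distinct keys take any $H$ prescribed values under at most a fraction $2M^{-H}$ of the list.

Draw $\lceil3M^H(H\ln(|\mathcal K|M)+1)\rceil$ functions independently and uniformly. Each of the at most $(|\mathcal K|M)^H$ conditions fails with probability at most $\exp(-|\mathcal F|M^{-H}/3)$. By the union bound, a suitable list exists.

An item is a tuple $(y,u,f,v)$. Here $y$ is a regular pattern, $u\in\{0,1\}^R$ is a *password*, $f$ is an entry of $\mathcal F$, and $v\in[d]$. Number the items $1,\dots,n$. A *slot* is a triple $(r,Z,h)$, where $(r,Z)$ is a key and $h\in[M]$. It is *open* if the key fits $y$ and $f(r,Z)=h$. There are three kinds of tags.

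- The *point tag* $j\in[N]$ has value $y_j$.
- For each slot $(r,Z,h)$ and bit $b$, a *lock tag* has value $1$ exactly when the slot is open and $u_r=b$.
- For each $u'\in\{0,1\}^R$ and each binary digit position of the item numbers, a *name tag* has value $1$ exactly when $u=u'$ and that digit of the item's number is $1$.

The name tags make all rows distinct. We have
$$e^{\Omega(d\ell^4)}\le M^H\le n\le(N+1)^{2\tau N}\,2^R\,|\mathcal F|\,d\le e^{O(d\ell^6)},\qquad m\le e^{O(d\ell)}.$$
Hence $m\le n$ for large $d$, and
$$N=\Omega\big(\ln^2n/(\ln\ln n)^{12}\big).\tag{4}$$

**An unrestricted questioner.** Ask every point once, and let $Z_r$ be the set of points of $U_r$ answered "no". A zero of $y$ enters $Z_r$ with probability $1-p$, and a one with probability $p$. By regularity and Hoeffding's inequality, $(r,Z_r)$ is a key that fits $y$, except with probability $e^{-\Omega(\ell^3)}$. So this holds for all $r$ with probability $1-o(1)$.

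Read the $2M$ lock tags of each such key, using majorities of $O(\ell)$ repetitions. This reveals $u$. Then read the name tags of $u$ in the same way. The error is $o(1)$ uniformly over items, and the number of questions is at most $N+O(RM\ell+\ell\ln n)=(1+o(1))N$. Giving up at the start with probability $\delta-o(1)$ yields
$$\mathrm{OPT}_\delta(X)\le(1-\delta+o(1))N.\tag{5}$$

**Small flowcharts.** Fix $\zeta\in(0,1)$ with $(1-\zeta)\kappa>\kappa-\epsilon$, and put
$$T=\lfloor(1-\zeta)\kappa N\rfloor,\qquad\lambda=\zeta(1-p)/2,\qquad c=\lambda^2/(6\kappa).$$
Draw $y$ with independent Bernoulli($\tau$) entries, and draw $u,f,v$ uniformly and independently.

*Claim.* Conditioned on $y$ being regular, a flowchart of size $S\le e^{cN}$ names the target within $T$ questions with probability $o(1)$, uniformly over such flowcharts.

By the claim, a $\delta$-correct flowchart of this size has average cost at least $(1-\delta-o(1))T$. By (5), this exceeds $(\kappa-\epsilon)\mathrm{OPT}_\delta(X)$ for large $d$. Together with (4), this proves the theorem.

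To prove the claim, fix the start node. Give each tag a tape of independent signs with mean $1-2p$. Successive answers to the tag are correct or wrong according to these signs. Define the *muted run* by treating every name tag as having true value $0$ and stopping after at most $T$ questions. This run is defined for all $y$, and from now on we do not condition on regularity, which has probability $1-o(1)$.

The muted run is independent of $v$, so its output has the right $v$ with probability at most $1/d$. The real run agrees with it until a name tag with $u'=u$ is asked. It therefore suffices to show that the muted run asks such a tag with probability $o(1)$.

A *hit* is a time at which the muted run asks about an open slot for the first time. For $G\subseteq[T]$, define the *$G$-run* like the muted run, except that a slot is treated as open exactly when it is first asked at a time in $G$. The $G$-run does not depend on $f$, and it depends on $y$ only through the point tags. If the hits up to time $t$ are exactly $G\cap[t]$, then by induction the two runs agree up to time $t$.

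*Step 1: With probability $1-o(1)$ there are fewer than $H$ hits.* Fix $y$, $u$ and the tapes. Suppose that $G$ is the set of the first $H$ hits. Then the slots asked by the $G$-run at these times are distinct and open. A key has at most one open slot, so this prescribes $f$ on $H$ distinct keys. By (P), the probability of at least $H$ hits is at most
$$2\binom THM^{-H}\le2\Big(\frac{eT}{HM}\Big)^H\le2(e/6)^H=o(1).$$

*Step 2: The password cannot be guessed early.* Fix $y$, $f$ and the tapes. The muted run does not inspect $u_r$ until it has a hit on line $r$, and the bits not yet inspected remain uniform. So the probability that it asks a name tag with $u'=u$, at a time when at most $R/2$ lines have been hit, is at most $T2^{-R/2}=o(1)$.

It remains to bound the probability of the event $\mathcal W$ that there are fewer than $H$ hits and that they lie on more than $R/2$ lines.

*Step 3: Averaging the keys of one window.* Divide $[T]$ into at most $D=\lceil2\kappa/c\rceil$ intervals of length at most $cN$, called windows. Let $k=\lceil R/(2D)\rceil$, and fix $G$. Suppose that in some window the $G$-run asks, at times in $G$, lock tags on at least $k$ distinct lines. Take the first such window, the first $k$ such lines, and the first such key on each line. Let $Z_1,\dots,Z_k$ be the sets of these keys, and define $z\in[0,1]^N$ by
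$$z_j=\min\Big\{1,\ \frac dk\,\big|\{t:j\in Z_t\}\big|\Big\}.$$
If there is no such window, $z$ is undefined.

The vector $z$ is determined by the window, the node at its start, and the answers within it. So it belongs to a fixed set $\mathcal Z_G$ with
$$|\mathcal Z_G|\le DS2^{cN}\le e^{2cN}.\tag{6}$$

Let $k_j$ be the number of the $k$ lines that pass through $j$. Two lines share at most one point, so $\sum_jk_j=kd$ and $\sum_jk_j^2\le kd+k^2$. Hence $\sum_j(k_j-k/d)^2\le kd$. By Cauchy–Schwarz, truncation at $1$ removes from $\sum_jz_j$ at most
$$\sum_j|dk_j/k-1|\le N\sqrt{d/k}=o(N).$$
Using the minimum size of a key, we obtain
$$\sum_jz_j\ge(1-p-o(1))N.\tag{7}$$

If $\mathcal W$ occurs and $G$ is the set of hits, then the $G$-run equals the muted run. In that case $z$ is defined, by the pigeonhole principle, and all $k$ keys fit $y$. Therefore
$$\sum_jz_jy_j\le(p+1/\ell)\tau N.\tag{8}$$
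We show that (8) is very unlikely for each fixed $G$.

*Step 4: The vector $z$ cannot follow the noise.* In the $G$-run, let $e_j$ be the number of correct answers to point $j$ minus the number of wrong ones. For a fixed $z'\in[0,1]^N$, the sum $\sum_jz'_je_j$ has at most $T$ increments. Each lies in $[-1,1]$ and has conditional mean at most $1-2p$. By the Azuma–Hoeffding inequality, the sum exceeds $(1-2p)T+\lambda N$ with probability at most $\exp(-\lambda^2N^2/(2T))\le e^{-3cN}$. By (6), outside an event of probability $e^{-cN}$, whenever $z$ is defined we have
$$\sum_jz_je_j\le(1-2p)T+\lambda N\le(1-\zeta/2)(1-p)N.\tag{9}$$

Let $B=\lceil3\ell/\ln(1/\gamma)\rceil$. Let $\mathcal E$ be the event that $y$ has at most $2\tau N$ ones and that no partial sum on the tape of a point falls below $-B$. This event does not depend on $G$. By the gambler's ruin formula, it fails with probability at most $o(1)+N\gamma^B=o(1)$.

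Let $s_j$ be the number of "no" answers to point $j$ minus the number of "yes" answers, and let $\bar s_j=\max\{s_j,-B\}$. Suppose that $\mathcal E$ holds. If $y_j=0$, then $\bar s_j=e_j$. If $y_j=1$, then $s_j=-e_j\le B$, so $\bar s_j\le B\le e_j+2B$. Since $\tau B=o(1)$, for large $d$ the event $\mathcal E$ and (9) imply
$$\sum_jz_j\bar s_j\le(1-\zeta/3)(1-p)N.\tag{10}$$

*Step 5: The keys do not fit.* Condition on $u$ and on all answers of the $G$-run, but not on $\mathcal E$. This determines $z$ and whether (10) holds. The likelihood factorizes over the points, so the $y_j$ are conditionally independent, with means
$$\pi_j=\frac{\tau\gamma^{s_j}}{1-\tau+\tau\gamma^{s_j}}.$$
By convexity, $\gamma^s\ge1-(1-\gamma)s$ for every integer $s$. Put $\phi_j=1-(1-\gamma)\bar s_j$, so that $\phi_j\le\gamma^{s_j}$ and $\phi_j\le1+B$. Then $\pi_j\ge\tau\phi_j/(1+\tau B)$. This is trivial if $\phi_j\le0$, and otherwise follows because $\pi_j$ is increasing in $\gamma^{s_j}$.

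Suppose that $z$ is defined and (10) holds. Using (7) and $(1-\gamma)(1-p)=1-2p$, we get
$$\sum_jz_j\pi_j\ge\frac{\tau}{1+\tau B}\Big(\sum_jz_j-(1-\gamma)\sum_jz_j\bar s_j\Big)\ge\Big(p+\frac{(1-2p)\zeta}{3}-o(1)\Big)\tau N.$$
This exceeds the right side of (8) by a constant factor. By the Chernoff bound for independent variables in $[0,1]$, (8) has conditional probability at most $e^{-\Omega(\tau N)}$.

There are at most $(T+1)^H=e^{O(d\ell^4)}$ sets $G$ with $|G|<H$. Combining Steps 3–5,
$$\Pr[\mathcal W]\le\Pr[\mathcal E\text{ fails}]+e^{O(d\ell^4)}\big(e^{-cN}+e^{-\Omega(d\ell^5)}\big)=o(1).$$
This proves the claim and the theorem. ■

### D. Theorem 3

*Proof:* Let $J=0$ and $\beta=\epsilon/2$, and choose $A=O(\ln(1/\epsilon))$ as in Lemma 2(b). Put $\theta=(\eta/(2n^\beta))^2$. For a fixed seed, call a complete record *likely* if $P_i(\omega)\ge\theta$ for some $i$. There are at most $n/\theta=4n^{1+\epsilon}/\eta^2$ likely records. Under any target, the others have total probability at most $\sqrt\theta\cdot2n^\beta=\eta$.

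The prefixes of the likely records form a tree in which each vertex has at most two children. At a vertex with one child, move to that child without asking. At a vertex with two children, run the test. At a leaf, return the output of $Q$. Fewer than $n/\theta$ vertices have two children, and each needs at most $A+B_T=O(\ln(T/\epsilon))$ nodes.

Couple this flowchart with Algorithm 1 by using the same test outcomes at vertices with two children. The two give the same output whenever the record of Algorithm 1 is likely. By Lemma 1, the success probability on each target, averaged over the seed, drops by at most $\eta$.

Every path in the tree has at most $T$ rounds, and the ages of its alarms sum to at most $T$. By (3), a test at age $j$ has expected length at most $(A+B_j\Pr[\text{alarm}])/(1-2p)$, where $B_j\le A+O(j)$. So the expected number of questions is $O(AT)$ for every seed and target.

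Draw $\lceil\eta^{-2}\ln n\rceil$ independent seeds, and start uniformly in one of their flowcharts. By Hoeffding's inequality, a given target loses more than a further $\eta$ with probability at most $n^{-2}$. A union bound over targets gives the stated guarantee, and the total size is as claimed.

To build the tree for a seed, extend records one round at a time, discarding every prefix whose probability is below $\theta$ for all items. At most $n/\theta$ prefixes survive at each depth. Each extension needs one run of $Q$ and polynomially many arithmetic operations, with the probabilities given by (1). Finally, delete the prefixes that lead to no surviving complete record. ■
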